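# Short Proofs for Numerical Taxonomy under the Maximum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $D$ be an $n\times n$ distance matrix, not necessarily satisfying the triangle inequality, and let $\varepsilon$ be its $L_\infty$ distance from the nearest tree metric, with edges of length zero allowed. Agarwala, Bafna, Farach, Narayanan, Paterson and Thorup proved that a tree with error at most $3\varepsilon$ can be found in $O(n^2)$ time. We give a self-contained proof consisting of one induction and one short calculation. The induction removes the points in an arbitrary order, and yields the tree, its optimality property and the running time together. We also give a short proof of their companion result, that achieving error less than $\frac98\varepsilon$ is $\mathcal{NP}$-hard. Our hard instances are metrics with only three nonzero distances.

## 1 Introduction

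Measured distances between species are expected to reflect an evolutionary tree, but noise usually prevents any tree from reproducing them exactly. One therefore asks for a tree whose path lengths are close to the measurements. We study the version in which a tree is judged by its worst pair.

**The Numerical Taxonomy Problem under $L_\infty$**

**Input:** A distance matrix $D$ on a set $S$ of $n$ species.

**Output:** A tree metric $T$ on $S$ making $\|T-D\|_\infty$ as small as possible.

**History** Fitting trees to distances goes back to Cavalli-Sforza and Edwards [3]. Farach, Kannan and Warnow [7] solved the $L_\infty$ problem exactly for ultrametrics. For general trees, Agarwala et al. [1] gave a 3-approximation in $O(n^2)$ time and showed that a ratio below $9/8$ is $\mathcal{NP}$-hard. Their upper bound has three stages. An optimal tree is deformed so that its distances from one species are exact. Such *restricted* trees are matched with ultrametrics obeying side constraints. The algorithm of [7] is then adapted to these constraints.

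Two later proofs are simpler, and they are the closest to ours. Chepoi and Fichet [4] obtain an optimal restricted tree by shifting a *subdominant*, an extremal one-sided approximation. The factor 3 still comes from comparing restricted trees with unrestricted ones. Gronau and Moran [9] work with the depths of least common ancestors and obtain the extremal tree by neighbor joining. A separate technique finds the pairs to be joined in quadratic total time.

**Our Results** We reprove both results of [1] with the same constants, and the upper bound with the same running time. The upper bound holds for every symmetric nonnegative matrix with zero diagonal, and the algorithm need not know the optimal error.

We keep the plan of [4, 9], which is to find an extremal one-sided fit and then center its error. The extremal object is also known: it is essentially Gromov's approximating tree [8], or the single-linkage hierarchy. The simplification comes from three changes in the argument.

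1. *Any species can be removed next.* We merge it into its best partner, whether or not the preference is mutual, as in Borůvka's contraction rule [2]. No spanning tree or search for a pair is needed, and the quadratic running time is immediate.
2. *The tree is built before the species are placed on it.* Each species receives an infinite ray, and any placement on these rays is a tree metric. There are no side constraints, and no triangle inequality or four-point condition has to be verified.
3. *The output is compared directly with an arbitrary tree.* No restricted optimum is introduced, and no tree is deformed.

For the lower bound, we replace the gadgets and distance estimates of [1] by one observation: every walk between two points of a tree passes through their midpoint. Choosing one literal per clause follows Karp's reduction to Clique [10]. Forcing the chosen literals to separate two points is suggested by Dirac's theorem that minimal separators in chordal graphs are cliques [5], and is related to the clique cutset sandwich problem [11]. Reasoning about tree distances through a single threshold is standard for leaf powers (see, e.g., [6]).

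Section 2 fixes notation. Section 3 proves the upper bound, and Section 4 shows that its analysis is tight. Section 5 proves the lower bound. The only outside result we use is the $\mathcal{NP}$-hardness of 3SAT.

## 2 Preliminaries

Let $S=\{1,\dots,n\}$ with $n\ge2$. A *distance matrix* is a symmetric nonnegative matrix on $S$ with zero diagonal. We write $\|X\|_\infty=\max_{x\ne y}|X[x,y]|$. Arithmetic operations and comparisons take unit time.

**Definition 2.1** *A* tree metric *$T$ is given by a finite tree with nonnegative edge lengths and a placement of each species at a point of the tree. The entry $T[x,y]$ is the length of the path from $x$ to $y$.*

We regard edges as segments, subdividing them when convenient. Two species may be at distance zero, as they may be in the output of the algorithm of [1].

An *array* assigns a real number to each unordered pair of distinct species. Inequalities between arrays are meant entrywise.

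**Definition 2.2** *An array $U$ is* transitive *if $U[x,z]\ge\min\{U[x,y],U[y,z]\}$ for all distinct $x,y,z$.*

Adding a constant to every entry preserves transitivity.

**Definition 2.3** *The* Gromov products *of a distance matrix $D$ form the array*
$$G_D[x,y]=\tfrac12\bigl(D[1,x]+D[1,y]-D[x,y]\bigr).$$

Note that $G_D[1,x]=0$. If $A$ is a tree metric, then $G_A[x,y]$ is the length of the common part of the paths from $1$ to $x$ and from $1$ to $y$. Two paths that both follow a third for length $t$ follow each other for length $t$, so $G_A$ is transitive.

**Definition 2.4** *A* fan *is a rooted tree formed by infinite rays $R_1,\dots,R_n$ from the root, any two of which eventually part. Its* overlap *array $M$ records the length $M[x,y]$ of $R_x\cap R_y$.*

The *depth* of a point is its distance from the root. For $x\neq y$, the point at depth $s$ on $R_x$ and the point at depth $t$ on $R_y$ are at distance
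$$\max\{\,s+t-2M[x,y],\ |s-t|\,\}.\tag{1}$$
Indeed, if both depths exceed $M[x,y]$, the first term is the distance and is the larger one. Otherwise the points lie on a common ray, and the second term is the distance and is at least the first.

## 3 Upper Bound

We first construct a fan whose overlaps are as small as possible subject to given lower bounds.

**Lemma 3.1** *Let $G$ be an array with $G[1,x]\ge0$ for all $x\ne1$. In $O(n^2)$ time we can construct a fan, together with its overlap array $M$, such that*

*(i) $M\ge G$, and*

*(ii) $M\le U$ for every transitive array $U\ge G$.*

**Proof:** We use induction on $n$, starting from a single ray when $n=1$. For $n>1$, choose $p<n$ maximizing $G[n,p]$, and put $w=G[n,p]$. Then $w\ge G[n,1]\ge0$. Throughout the proof, $y$ ranges over the species other than $n$ and $p$.

Let $G'$ be the restriction of $G$ to $\{1,\dots,n-1\}$, except that
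$$G'[p,y]=\max\{G[p,y],\,G[n,y]\}.$$
No entry has decreased, so we may construct a fan for $G'$ recursively. Add a ray $R_n$ that follows $R_p$ to depth $w$ and then leaves along a new branch. The new overlaps are
$$M[n,p]=w,\qquad M[n,y]=\min\{w,\,M[p,y]\}.$$
Both (i) and (ii) hold for the pair $\{n,p\}$, since $M[n,p]=G[n,p]$.

For (i), induction gives $M\ge G'\ge G$ on the old pairs. Also $w\ge G[n,y]$ by the choice of $p$, and $M[p,y]\ge G'[p,y]\ge G[n,y]$. Hence $M[n,y]\ge G[n,y]$.

For (ii), let $U\ge G$ be transitive. Then
$$U[p,y]\ge\min\{U[p,n],U[n,y]\}\ge\min\{w,G[n,y]\}=G[n,y].$$
Thus $U\ge G'$, and induction gives $M\le U$ on the old pairs. Consequently
$$M[n,y]=\min\{w,M[p,y]\}\le\min\{U[n,p],U[p,y]\}\le U[n,y].$$

Apart from the recursive call, we scan one row of $G$, overwrite another, fill one row of $M$, and walk along one ray to insert a branch point. This takes $O(n)$ time, so the total is $O(n^2)$. ∎

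### 3.1 The $L_\infty$ Approximation

Given $D$, the algorithm is as follows.

1. Apply Lemma 3.1 to $G=G_D$, obtaining a fan with overlap array $M$.
2. Let $\delta=\max_{x\ne y}\,(M[x,y]-G[x,y])$, which is nonnegative by (i).
3. Place each species $x$ on $R_x$ at depth $D[1,x]+\delta/2$. Output the finite subtree $T$ connecting the species.

**Theorem 3.2** *For every $n\times n$ distance matrix $D$, the algorithm runs in $O(n^2)$ time and returns a tree metric $T$ such that*
$$\|T-D\|_\infty\le3\,\|A-D\|_\infty\quad\text{for every tree metric }A.$$

**Proof:** Each step takes $O(n^2)$ time, and $T$ is a tree metric by construction.

Fix $A$ and put $\varepsilon=\|A-D\|_\infty$. By Definition 2.3, corresponding entries of $G$ and $G_A$ differ by at most $3\varepsilon/2$. So the transitive array $U=G_A+3\varepsilon/2$ satisfies $G\le U\le G+3\varepsilon$. Lemma 3.1 gives $M\le U$, and therefore $\delta\le3\varepsilon$.

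Let $x\ne y$. Since $D[1,x]+D[1,y]=D[x,y]+2G[x,y]$, formula (1) reads
$$T[x,y]=\max\Bigl\{\,D[x,y]+\delta-2\bigl(M[x,y]-G[x,y]\bigr),\ \ \bigl|D[1,x]-D[1,y]\bigr|\,\Bigr\}.$$
The first term is within $\delta$ of $D[x,y]$, because $0\le M[x,y]-G[x,y]\le\delta$. The second is at most
$$\bigl|A[1,x]-A[1,y]\bigr|+2\varepsilon\ \le\ A[x,y]+2\varepsilon\ \le\ D[x,y]+3\varepsilon.$$
Hence $D[x,y]-3\varepsilon\le T[x,y]\le D[x,y]+3\varepsilon$. ∎

Taking $A$ optimal gives the main theorem of [1], Theorem 3.7 there.

## 4 Tightness of analysis

The constant in Theorem 3.2 cannot be lowered for this algorithm, even with three species. Let $D[1,2]=D[2,3]=1$ and $D[1,3]=5$. The path $1,2,3$ with two edges of length 2 has error 1. The algorithm places species 2 and 3 at depths that differ by 4, so $T[2,3]\ge4$ and its error is at least 3.

## 5 Lower bound

We reduce from 3SAT, with three literal occurrences in each clause.

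**Theorem 5.1** *From a 3SAT formula we can compute in polynomial time a metric $D$, with off-diagonal entries in $\{9,14,18\}$, such that:*

1. *If the formula is satisfiable, some tree metric $T$ has $\|T-D\|_\infty\le4$.*
2. *If some tree metric $T$ has $\|T-D\|_\infty<9/2$, the formula is satisfiable.*

**Proof:** There are three special species $a,b,z$. Clause $j$ contributes five more: its literal *occurrences* $x_j,x'_j,x''_j$ and two *links* $c_j,c'_j$. The *chains* are the sequences
$$(a,\,z,\,b)\qquad\text{and}\qquad(a,\,x_j,\,c_j,\,x'_j,\,c'_j,\,x''_j,\,b)\quad\text{for each }j.$$
A pair is *near* if its members are consecutive in a chain. A pair is *far* if it is $\{a,b\}$, or consists of $z$ and a link, or consists of occurrences of complementary literals. No pair is both. Let $D$ be 9 on near pairs, 18 on far pairs, and 14 on all other pairs. This is a metric because $9+9\ge18$.

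*Part 1.* Fix a satisfying assignment and *select* one true occurrence in each clause. Start with a path $P,O,Q$ whose two edges have length 2. Attach every species to this path by an edge of its own, as follows.

| Species | Attached at | Edge length |
|---|---|---|
| $a$ | $P$ | 5 |
| $b$ | $Q$ | 5 |
| selected occurrence | $O$ | 5 |
| $z$ | $O$ | 6 |
| link | $P$ or $Q$ | 6 |
| unselected occurrence | $P$ or $Q$ | 7 |

In the last two rows, use $P$ if the species precedes the selected occurrence in its chain, and $Q$ if it follows it. All distances between distinct species lie in $[10,18]$.

Every near pair contains $z$ or an occurrence. If it contains $z$ or a selected occurrence, its distance is at most $5+2+6=13$. If it contains an unselected occurrence, both members are attached at the same vertex, and its distance is at most $7+6=13$.

Every far pair has distance at least 14. For $\{a,b\}$ the distance is $5+4+5$, and for $z$ and a link it is $6+2+6$. Complementary occurrences are not both selected, so their distance is $5+2+7$ or at least $7+7$.

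Thus near pairs lie in $[10,13]$, far pairs in $[14,18]$, and all others in $[10,18]$. The error is at most 4.

*Part 2.* Suppose $\|T-D\|_\infty<9/2$. Then near pairs have distance less than $27/2$ in $T$, and far pairs have distance greater than $27/2$. Let $K$ be the midpoint of the path from $a$ to $b$. Call a species *central* if its distance from $K$ is less than $27/4$. Neither $a$ nor $b$ is central, and by the triangle inequality no far pair has two central members.

Every chain has a central member. To see this, note that the tree paths between its consecutive members form a walk from $a$ to $b$. One of these paths, say from $u$ to $v$, therefore contains $K$. The distances from $K$ to $u$ and $v$ sum to $T[u,v]<27/2$, so $u$ or $v$ is central.

The chain $(a,z,b)$ shows that $z$ is central. Hence no link is central, and so every clause has a central occurrence. No two central occurrences are complementary. Making all of them true satisfies the formula. ∎

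Halving $D$ gives the gap between $2$ and $2+\frac14$ in Theorem 5.2 of [1].

**Corollary 5.2** *It is $\mathcal{NP}$-hard to find a tree metric whose $L_\infty$ error is less than $9/8$ times the optimum, even when $D$ is a metric with off-diagonal entries in $\{9,14,18\}$.*

**Proof:** On the instances of Theorem 5.1, such a tree has error less than $\frac98\cdot4=\frac92$ if the formula is satisfiable. If it is not, no tree has error less than $\frac92$. ∎
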